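# REPETITIVE PLAY OF AN UNKNOWN GAME AGAINST AN OPPONENT WHO CANNOT FORGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Šubert's 1967 rule for an unknown game succeeds against Nature, yet an opponent with one bit of memory defeats it. We ask what an opponent needs in order to defeat a player who, like Šubert's, seldom changes strategy. The answer is measured by the information the opponent stores or erases.

Consider $n$ plays with $m\le n$ strategies and losses in $[0,1]$. The player is told only his own loss and pays one unit for each change of strategy. Against reversible automata with at most $e^s$ states, $0\le s\le n$, the minimax sum of regret and payments is $n^{2/3}(m+s)^{1/3}$ up to logarithmic factors. For $s\ge 2m\log 7n$ its exact order is $n^{2/3}s^{1/3}$. The same holds for arbitrary opponents who dissipate at most $s$ units of information. For fixed $m$ and losses taking finitely many values, Šubert's own rule, with a suitable test probability, attains this exact order.

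## Chapter I. INTRODUCTION

In [1], Šubert considered a player who knows only his own $m$ strategies and learns only the losses he incurs. With probability $p_k$, the $k$-th play is a test of a randomly chosen strategy. In all other plays he uses the strategy that has done best in the tests. Šubert proved that this rule is asymptotically optimal against Nature, who fixes her sequence in advance. He closed with an example of T. M. Cover: an opponent who punishes the player's previous move makes the rule lose almost every play.

Which resource separates Cover's opponent from Nature? It is not the size of his memory, which is a single bit. We will see that it is not his view of the play either. An opponent who sees every move, counts how often each strategy has been used, and acts on these counts in any way he likes is harmless. What Cover's opponent does, and the counting opponent never does, is *overwrite* his memory.

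We measure this by the *dissipation* $D_n$ of the opponent. For an automaton, it is the information stored after $n$ plays plus the information erased along the way. An automaton is *reversible* if every update permutes its states; with $e^s$ states it has $D_n\le s$. Throughout, losses lie in $[0,1]$, and regret is measured against the best fixed strategy on the sequence actually played. We prove the following.

1. With constant test probability $p$, Šubert's rule has regret $O\big(np+\sqrt{n(D_n+\log n)/p}\,\big)$ against every opponent. Here $m$ is fixed, $1/p\in\{2,\dots,n\}$, and the losses take finitely many values.
2. If $4\log 7n\le s\le S\le n/40$, every rule that makes at most $S$ changes of strategy has regret at least $n\sqrt{s/S}/700$ against some reversible automaton with at most $e^s$ states. This holds even if the player sees all the losses. Šubert's rule makes $O(np)$ changes on average, so its dependence on $D_n$ cannot be improved.
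3. A variant of the rule, together with the second result and a theorem of [5], gives the minimax rate stated in the abstract.

Earlier work on rules with few changes treats the two extremes. Against Nature, with a unit payment per change, the minimax rate is $m^{1/3}n^{2/3}$ up to logarithms. The upper bound is due to Arora, Dekel and Tewari [4], and the lower bound to Dekel, Ding, Koren and Peres [5]. Against unrestricted opponents, regret alone can be made sublinear [2], [3], but not together with the number of changes; see [7]. Li and Tewari [8] found the same failure for a sampled form of fictitious play. In [4] and [6] the opponent has a bounded window of past moves, but regret there is counterfactual, and Cover's opponent has a window of length one. In [9] it is the player's memory that is bounded. We know of no earlier result that bounds regret by the opponent's erasures.

A small example shows that the method of [4] does not extend to our opponents. That method keeps the strategy constant on fixed batches of $d\ge2$ plays. Let the strategies be $\pm1$ and let $d$ divide $n$. The opponent has states $0,+1,-1$ and starts at $0$. In state $b\neq0$, strategy $b$ loses $1$; all other losses are $0$. After the first play of each batch, and again after the last, he swaps the state $0$ with the state named by the player's move. This opponent is reversible. The player loses $d-1$ in every batch, and the better fixed strategy loses at most half as much in total, so the regret is at least $n/4$. The random timing of Šubert's tests is what prevents this attack.

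Several ideas are borrowed. That erasure is the true cost of a Maxwell demon is due to Landauer [10] and Bennett [11]. Up to boundary terms, $D_n$ is the nonpredictive information of Still, Sivak, Bell and Crooks [12], and Lemma 2 is an information balance of the kind studied in [13]. Bounding a distance between laws by an entropy increment follows [14]. The automaton in Lemma 5 adapts Creutz's microcanonical method [15]. Entropy constraints in repeated games appear in [16].

Chapter II defines the opponents and Chapter III the rules. Chapter IV contains the lemmas, Chapter V the theorems, and Chapter VI a discussion of their limits.

## Chapter II. PREREQUISITES

### A. Notation

The strategies are $1,\dots,m$, with $m\ge2$. For $x\in R^m$ put $\Phi(x)=\min_a x(a)$, and let $e_a$ be the $a$-th unit vector. Logarithms are natural.

The symbols $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy. Entropies are taken only of variables with finitely many conditional values. We use the chain rule, the data processing inequality, and the standard bounds

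$$\tfrac12\sum_a|P(a)-Q(a)|\le\sqrt{\tfrac12\mathrm{KL}(P\|Q)},\qquad \sum_a\big(\sqrt{P(a)}-\sqrt{Q(a)}\big)^2\le \mathrm{KL}(P\|Q). \tag{2.1}$$

### B. The Sequential Game

An *opponent* has a state $Z_k$ in a standard Borel space. The initial state $Z_0$ is independent of the player's randomization. Play $k$ has three steps, each using fresh randomness.

1. A loss vector $W_k\in[0,1]^m$ is drawn from a law depending only on $k$ and $Z_{k-1}$. The mean of this law is denoted by $w_k$.
2. The player chooses $\Psi_k$ without seeing $W_k$ or $Z_{k-1}$, and is told $W_k(\Psi_k)$.
3. The state $Z_k$ is drawn from a law depending only on $k$, $Z_{k-1}$ and $\Psi_k$.

This is no restriction on the opponent, since the state may contain the whole history and the next loss vector. Let $\mathcal F_k$ be the $\sigma$-field of everything up to the end of play $k$. The *regret* and the *number of changes* are

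$$R_n=\sum_{k=1}^n w_k(\Psi_k)-\Phi\Big(\sum_{k=1}^n w_k\Big),\qquad N_n=1+\#\{2\le k\le n:\Psi_k\ne\Psi_{k-1}\}.$$

We call $R_n+N_n$ the *cost*. The incurred loss differs from $\sum w_k(\Psi_k)$ by a martingale with bounded increments. Hence $R_n/n\to0$ in probability is Šubert's optimality property [1, (5.3)].

For $m=2$, Cover's opponent assigns loss $1$ to $\Psi_{k-1}$ and loss $0$ to the other strategy, with zero losses in the first play. Comparison with the average of the two strategies gives $R_n\ge (n-1)/2-(N_n-1)$. Thus every rule has cost at least $n/2$ against him.

### C. Dissipation

The *dissipation* of an opponent against a given rule is

$$D_n=\sum_{k=1}^n d_k,\qquad d_k=I(Z_k;\Psi_k)-I(Z_{k-1};\Psi_k). \tag{2.2}$$

The terms $d_k$ may be negative.

An *automaton* is an opponent with $Z_k=(\zeta,Q_k)$. Here $\zeta$ is a private random tape of unlimited size, drawn before play, and $Q_0$ is a function of $\zeta$. The memory is updated by

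$$Q_k=f_k(\zeta,Q_{k-1},\Psi_k).$$

When we count the states of an automaton, we count only the values of $Q_k$. The automaton is *reversible* if every map $f_k(\zeta,\cdot,a)$ is a permutation of them.

**Lemma 1.** For an automaton playing against any rule,

$$D_n=H(Q_n\mid\zeta)+\sum_{k=1}^n H(Q_{k-1}\mid Q_k,\Psi_k,\zeta). \tag{2.3}$$

In particular, if it has at most $e^s$ states and each $f_k(\zeta,\cdot,a)$ is at most $r_k$-to-one, then $D_n\le s+\sum_k\log r_k$.

*Proof.* The term $I(\zeta;\Psi_k)$ cancels in (2.2), leaving

$$d_k=\big[H(Q_k\mid\zeta)-H(Q_{k-1}\mid\zeta)\big]+\big[H(Q_{k-1}\mid\Psi_k,\zeta)-H(Q_k\mid\Psi_k,\zeta)\big].$$

The first bracket telescopes. The second equals $H(Q_{k-1}\mid Q_k,\Psi_k,\zeta)$, because $Q_k$ is a function of $(Q_{k-1},\Psi_k,\zeta)$. This proves Lemma 1.

Nature is an automaton with one state, and has $D_n=0$. The counting opponent of Chapter I erases nothing, and has $D_n\le m\log(n+1)$. Fictitious play and exponential weighting in a fixed game are counting opponents.

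## Chapter III. THE STRATEGIC RULES

Let $\xi_1,\xi_2,\dots$ be independent, with

$$P\{\xi_k=0\}=1-p_k,\qquad P\{\xi_k=a\}=p_k/m\quad(a=1,\dots,m).$$

Play $k$ is a *test* if $\xi_k\ne0$, and then $\Psi_k=\xi_k$. Both rules keep a score vector $X_k$, starting from $X_0=0$. Both change their state only in tests. Consequently

$$EN_n\le 1+2\sum_{k=1}^np_k. \tag{3.1}$$

**Rule (∗).** Let the *leader* $L_k$ be the least index minimizing $X_{k-1}$. If $\xi_k=0$, play $L_k$. If $\xi_k=a\neq 0$, set

$$X_k=X_{k-1}+\frac m{p_k}\big(1+W_k(a)\big)e_a .$$

This is the rule of [1], with a fixed order for ties and without the dummy initial play. We put $\Lambda_n=\sum_{k\le n}1/p_k$.

**Rule (∗∗).** Here $p_k=p$ is constant, and $np\ge m\log m$. Put

$$\eta=\sqrt{\frac{m\log m}{np}},\qquad q_x(a)=\frac{e^{-\eta x(a)}}{\sum_b e^{-\eta x(b)}}.$$

The player retains a strategy $B_k$, with $B_0$ uniform. If $\xi_k=0$, he plays $B_{k-1}$. If $\xi_k=a\ne0$, he adds $1$ to the score of $a$ with probability $W_k(a)$, and then draws $B_k$ afresh from $q_{X_k}$.

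## Chapter IV. SOME AUXILIARY RESULTS

The first lemma of this chapter is the only place where the dissipation enters the upper bounds.

**Lemma 2.** Let $T_k=X_k$ for rule (∗), assuming that $X_k$ takes finitely many values. Let $T_k=(X_k,B_k)$ for rule (∗∗). Against any opponent,

$$H(T_k\mid Z_k)\ \ge\ H(T_k\mid \xi_k,Z_{k-1})+I(\xi_k;T_k)-d_k. \tag{4.1}$$

Moreover, for every value $u$ of $\xi_k$,

$$H(X_k\mid Z_{k-1},\xi_k=u)\ \ge\ H(X_{k-1}\mid Z_{k-1}). \tag{4.2}$$

*Proof.* Put $G=(T_k,\xi_k)$. The move $\Psi_k$ is a function of $G$. Indeed, in a test it equals $\xi_k$, and otherwise it is determined by $T_{k-1}=T_k$.

Given $(Z_{k-1},\Psi_k)$, the state $Z_k$ is independent of $G$. Data processing gives $I(Z_k;G\mid\Psi_k)\le I(Z_{k-1};G\mid\Psi_k)$. By the chain rule, $I(Z_k;G)\le I(Z_{k-1};G)+d_k$, that is,

$$H(G\mid Z_k)\ge H(G\mid Z_{k-1})-d_k .$$

The left side is at most $H(T_k\mid Z_k)+H(\xi_k\mid T_k)$. Since $\xi_k$ is independent of $Z_{k-1}$, we have $H(G\mid Z_{k-1})=H(\xi_k)+H(T_k\mid\xi_k,Z_{k-1})$. This gives (4.1).

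For (4.2), condition further on the increment $X_k-X_{k-1}$. This cannot increase the entropy, and it makes $X_k$ a translate of $X_{k-1}$. Given $Z_{k-1}$, the pair consisting of $\xi_k$ and the increment is independent of $X_{k-1}$. This proves Lemma 2.

Next we show that rule (∗) accumulates regret only to the extent that its score reveals the most recent test.

**Lemma 3.** For rule (∗) with $p_k\le\frac12$, put $Y_k=X_k-X_{k-1}$ and

$$O_k=Y_k(L_k)-\Phi(X_k)+\Phi(X_{k-1}).$$

Then $O_k\ge0$, and against any opponent

$$EO_k\le 4\sqrt{2m\,I(\xi_k;X_k)/p_k}. \tag{4.3}$$

*Proof.* The inequalities $\Phi(X_k)\le X_k(L_k)$ and $\Phi(X_{k-1})\le X_{k-1}(L_{k+1})$ give

$$0\le O_k\le Y_k(L_k)-Y_k(L_{k+1}).$$

Hence $O_k\le 2m/p_k$, and $O_k$ vanishes unless $\xi_k=L_k\ne L_{k+1}$.

Let $P_u$ be the law of $L_{k+1}$ given $\xi_k=u$, and put $\alpha_a=P_0(a)$, $\beta_a=P_a(a)$. Then $\alpha_a=P\{L_k=a\}$. A test of $a$ increases only the score of $a$, so $a$ can lead after such a test only if it led before. Therefore $\beta_a\le\alpha_a$ and

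$$P\{\xi_k=L_k=a,\ L_{k+1}\ne a\}=\frac{p_k}{m}(\alpha_a-\beta_a).$$

Since $\sum_a\alpha_a=1$, the Cauchy–Schwarz inequality gives

$$EO_k\le2\sum_a(\alpha_a-\beta_a)\le4\sum_a\sqrt{\alpha_a}\big(\sqrt{\alpha_a}-\sqrt{\beta_a}\big)\le4\Big[\sum_a\big(\sqrt{\alpha_a}-\sqrt{\beta_a}\big)^2\Big]^{1/2}. \tag{4.4}$$

Let $\bar P$ be the unconditional law of $L_{k+1}$. Using $1-p_k\ge p_k$, then (2.1), and then $x^2+y^2\ge(x-y)^2/2$, we find

$$I(\xi_k;X_k)\ge I(\xi_k;L_{k+1})\ge\frac{p_k}m\sum_a\big[\mathrm{KL}(P_0\|\bar P)+\mathrm{KL}(P_a\|\bar P)\big]\ge\frac{p_k}{2m}\sum_a\big(\sqrt{\alpha_a}-\sqrt{\beta_a}\big)^2 .$$

Together with (4.4), this proves Lemma 3.

The next lemma is the usual estimate for exponential weights (compare [3]).

**Lemma 4.** For rule (∗∗), write $q_k=q_{X_{k-1}}$. Against any opponent,

$$E\sum_{k=1}^n q_k\cdot w_k-E\,\Phi\Big(\sum_{k=1}^nw_k\Big)\le4\sqrt{nm\log m/p}.$$

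*Proof.* Put $\gamma=p/m$ and $y_k=X_k-X_{k-1}$. The coordinates of $y_k$ are $0$ or $1$, and $E\{y_k\mid\mathcal F_{k-1}\}=\gamma w_k$. Note that $\eta\le1$.

In play $k$, the quantity $\log\sum_ae^{-\eta X_k(a)}$ decreases by at least $(1-e^{-\eta})\,q_k\cdot y_k$. It starts at $\log m$ and ends above $-\eta\Phi(X_n)$. Since $1-e^{-\eta}\ge\eta-\eta^2/2$,

$$\gamma E\sum_k q_k\cdot w_k\le E\Phi(X_n)+\frac{\log m}\eta+\frac{\eta\gamma n}2 .$$

Also $E\{e^{\eta y_k(a)}\mid\mathcal F_{k-1}\}\le\exp(\eta\gamma w_k(a)+\eta^2\gamma)$. Iterating this, summing over $a$ and applying Jensen's inequality, we get

$$E\Phi(X_n)-\gamma E\,\Phi\Big(\sum_kw_k\Big)\le E\max_a\Big[X_n(a)-\gamma\sum_kw_k(a)\Big]\le\frac{\log m}\eta+\eta\gamma n .$$

Add the two estimates, divide by $\gamma$ and insert the value of $\eta$. This proves Lemma 4.

The last lemma constructs the opponent for the lower bounds. At every play he punishes a freshly drawn group of strategies, with a slight bias toward the group just used. Because the draw is fresh, observing past losses does not help the player to avoid it. The opponent's memory is used up only when the player changes group.

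**Lemma 5.** For all integers $n\ge2$ and $h,t\ge1$, there is a reversible automaton with losses in $\{0,1\}$ and at most $6(n+1)ht^2e^{2h}$ states, with the following property. Every rule, even one that is told the whole vector $W_k$ after each play, satisfies

$$ER_n\ \ge\ \frac{n-1}{10t}\Big(1-\frac{2EN_n}{ht^2}\Big)^{+}-\frac{EN_n}{2t}. \tag{4.5}$$

*Proof.* Give each strategy $a$ a sign $\sigma(a)=\pm1$, using both signs, and write $\sigma_k=\sigma(\Psi_k)$.

*States.* Put $\ell=ht$, and define

$$\Omega_0=t,\qquad \Omega_{j+1}=\Omega_j+\lfloor\Omega_j/t\rfloor.$$

Then $1+\frac1{2t}\le\Omega_{j+1}/\Omega_j\le1+\frac1t$. Hence $\Omega_j\le te^{2h}$ for $j\le2\ell$, and

$$\varepsilon_j:=\frac{\Omega_{j+1}-\Omega_j}{\Omega_{j+1}+\Omega_j}\in\Big[\frac1{5t},\frac1{2t}\Big]. \tag{4.6}$$

For $b=\pm1$ and $0\le j\le2\ell$, let $C(b,j)$ be a cell of $\Omega_j$ *live* states of sign $b$. Each live state also has $n$ *parked* copies, labelled $1,\dots,n$. The total number of states is at most $(n+1)\cdot2(2\ell+1)\,te^{2h}$, which is within the stated bound.

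In a live state of sign $b$, strategies of sign $b$ lose $1$ and the others lose $0$. In a parked state all losses are $0$. The initial state lies in $C(b_0,\ell)$, where $b_0$ is a fair random sign.

*Updates.* For $\sigma=\pm1$, partition the live states into the *shells*

$$\Gamma(\sigma,u)=C(\sigma,u+1)\cup C(-\sigma,u),\qquad u=-1,0,\dots,2\ell,$$

where cells with an index out of range are empty. The update after play $k$ uses the partition for $\sigma=\sigma_k$, as follows.

- Each shell with $0\le u\le2\ell-1$ is permuted by a uniformly random permutation read from the tape. These permutations are independent for different $(k,\sigma,u)$.
- Each state in the two extreme shells, $u=-1$ and $u=2\ell$, is exchanged with its parked copy labelled $k$.
- All other parked states are fixed.

Every update is a permutation, so the automaton is reversible. A copy labelled $k$ cannot be occupied before play $k$, and it is never moved afterwards. Thus an automaton that parks stays parked.

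*The shell index.* If $Q_{k-1}$ is live, define $u_k$ by $Q_{k-1}\in\Gamma(\sigma_k,u_k)$. Otherwise put $u_k=u_{k-1}$. Let $\lambda_k$ be the indicator that $Q_k$ is live, which happens exactly when $0\le u_k\le 2\ell-1$. In that case let $b_k$ be the sign of $Q_k$.

Let $\mathcal G_k$ be generated by all of the player's randomization and by $Q_0,\dots,Q_{k-1}$. It determines $u_k$, $\lambda_k$ and $\sigma_k$. It also determines $\sigma_{k+1}$, because $W_1,\dots,W_k$ are functions of $Q_0,\dots,Q_{k-1}$. The permutations used after play $k$ are independent of $\mathcal G_k$. So on $\{\lambda_k=1\}$ the state $Q_k$ is conditionally uniform on its shell, and

$$E\{b_k\sigma_k\mid\mathcal G_k\}=\varepsilon_{u_k}. \tag{4.7}$$

On the same event, the definition of the shells gives

$$u_{k+1}=\begin{cases}u_k&\text{if }\sigma_{k+1}=\sigma_k,\\ u_k+b_k\sigma_k&\text{if }\sigma_{k+1}\ne\sigma_k.\end{cases}$$

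Put $c=\ell-\frac12$. By (4.6) and (4.7), each change of sign in a live state increases $(u_k-c)^2$ in conditional mean by

$$1+2(u_k-c)\varepsilon_{u_k}\le1+h.$$

The quantity $(u_k-c)^2$ starts at $\frac14$, is never smaller, and equals $(\ell+\frac12)^2$ after parking. Therefore

$$P\{\lambda_n=0\}\le\frac{(1+h)EN_n}{\ell^2+\ell}\le\frac{2EN_n}{ht^2}. \tag{4.8}$$

*Regret.* The best strategy does at least as well as the average of two strategies of opposite sign. In play $k+1$, the player's loss exceeds this average by $\frac12b_k\sigma_{k+1}$ if $Q_k$ is live, and by $0$ otherwise. The first play contributes $0$ in expectation. By (4.7) and (4.6),

$$ER_n\ge\frac12\sum_{k=1}^{n-1}E\{\lambda_k\varepsilon_{u_k}\sigma_k\sigma_{k+1}\}\ge\frac{n-1}{10t}P\{\lambda_n=1\}-\frac{EN_n}{2t}.$$

With (4.8), this proves Lemma 5.

## Chapter V. MAIN THEOREMS

**Theorem 1.** Let the player use rule (∗), with every $1/p_k$ an integer not less than $2$. Suppose that all losses lie in a fixed set of $v$ numbers in $[0,1]$. Then, against every opponent,

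$$E|R_n|\le\sum_{k=1}^np_k+4m\sqrt{\Lambda_n}+6\sqrt{m\Lambda_n\big(mv\log(1+\Lambda_n)+D_n\big)}. \tag{5.1}$$

Suppose in addition that $p_n\downarrow0$ and that, for some $\delta>0$ and all large $n$,

$$np_n\ge(\log n+D_n^+)(\log n)^{2+\delta}.$$

Then $R_n/n\to0$ almost surely.

*Proof.* Each coordinate of $X_n$ has the form $m\sum_\omega(1+\omega)K_\omega$. Here $\omega$ runs over the $v$ loss values, and each $K_\omega$ is an integer between $0$ and $\Lambda_n$. Hence $H(X_n)\le mv\log(1+\Lambda_n)$.

By (4.1) and (4.2),

$$I(\xi_k;X_k)\le H(X_k\mid Z_k)-H(X_{k-1}\mid Z_{k-1})+d_k .$$

Summing over $k$ gives

$$\sum_{k=1}^nI(\xi_k;X_k)\le mv\log(1+\Lambda_n)+D_n.$$

By Lemma 3 and the Cauchy–Schwarz inequality,

$$E\sum_{k=1}^nO_k\le6\sqrt{m\Lambda_n\big(mv\log(1+\Lambda_n)+D_n\big)}. \tag{5.2}$$

Put $\tilde Y_k(a)=Y_k(a)-1-w_k(a)$. Both $\tilde Y_k(a)$ and $\tilde Y_k(L_k)$ are martingale differences with conditional variance at most $4m/p_k$. The definition of $O_k$ yields

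$$\sum_kw_k(L_k)=\sum_kO_k+\Phi(X_n)-n-\sum_k\tilde Y_k(L_k).$$

Furthermore, $X_n(a)=n+\sum_kw_k(a)+\sum_k\tilde Y_k(a)$, and $\Psi_k=L_k$ except in tests. Consequently

$$\Big|R_n-\sum_kO_k\Big|\le\#\{k\le n:\xi_k\ne0\}+\Big|\sum_k\tilde Y_k(L_k)\Big|+\max_a\Big|\sum_k\tilde Y_k(a)\Big|. \tag{5.3}$$

The three terms on the right have expectations at most $\sum p_k$, $2\sqrt{m\Lambda_n}$ and $2m\sqrt{\Lambda_n}$. Since $O_k\ge0$, (5.1) follows from (5.2).

Under the additional hypothesis, $\sum_k1/(k^2p_k)<\infty$. The strong law for martingales then makes the right side of (5.3) almost surely $o(n)$. Since $\Lambda_n\le n/p_n$, (5.2) gives

$$E\Big\{2^{-j}\sum_{k\le2^j}O_k\Big\}=O(j^{-1-\delta/2}).$$

This is summable in $j$, so $2^{-j}\sum_{k\le2^j}O_k\to0$ almost surely. The partial sums of $O_k$ are nondecreasing, and hence are $o(n)$ along all $n$. This proves Theorem 1.

Rule (∗∗) needs no restriction on the loss values, and its bound depends better on $m$.

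**Theorem 2.** Let the player use rule (∗∗), with $m\log m\le np\le n$. Against every opponent with losses in $[0,1]$,

$$ER_n\le np+4\sqrt{\frac{nm\log m}p}+\sqrt{\frac{n\big(m\log(n+1)+D_n\big)}{2p}}. \tag{5.4}$$

*Proof.* Let $\kappa_k$ be the expected relative entropy of the law of $B_k$ given $(X_k,Z_k)$ with respect to $q_{X_k}$. Define

$$K_k=\kappa_k-H(X_k\mid Z_k)=E\{-\log q_{X_k}(B_k)\}-H(T_k\mid Z_k).$$

By (4.1),

$$K_k\le E\{-\log q_{X_k}(B_k)\}-H(T_k\mid\xi_k,Z_{k-1})+d_k .$$

Evaluate the first two terms on the right conditionally on $\xi_k$. If $\xi_k=0$, the state is unchanged, and they give $K_{k-1}$. If $\xi_k=a\ne0$, then $B_k$ has law $q_{X_k}$ given $(X_k,Z_{k-1})$. The two terms then give

$$-H(X_k\mid Z_{k-1},\xi_k=a)\le-H(X_{k-1}\mid Z_{k-1})=K_{k-1}-\kappa_{k-1},$$

where we used (4.2). Averaging over $\xi_k$, we obtain

$$K_k\le K_{k-1}-p\kappa_{k-1}+d_k.$$

Now $K_0=0$ and $K_n\ge-H(X_n)\ge-m\log(n+1)$. Therefore

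$$p\sum_{k=1}^n\kappa_{k-1}\le m\log(n+1)+D_n. \tag{5.5}$$

The vector $w_k\in[0,1]^m$ is a function of $Z_{k-1}$. By (2.1) and Jensen's inequality,

$$E\{w_k(B_{k-1})-q_k\cdot w_k\}\le\sqrt{\kappa_{k-1}/2}.$$

By (5.5), the sum of these terms is at most the last term of (5.4). Tests add at most $np$, and Lemma 4 supplies the middle term. This proves Theorem 2.

**Theorem 3.** Let $4\log7n\le s\le n$. Allow the player to see the whole loss vector after each play. Let $\mathcal R_s$ be the class of reversible automata with at most $e^s$ states and losses in $\{0,1\}$.

(a) Let $s\le S\le n/40$. If a rule has $EN_n\le S$ against every member of $\mathcal R_s$, then against some member

$$ER_n\ge\frac n{700}\sqrt{s/S}.$$

(b) Against some member of $\mathcal R_s$, every rule has

$$E(R_n+N_n)\ge\frac1{160}\,n^{2/3}s^{1/3}.$$

*Proof.* Take $h=\lfloor s/4\rfloor\ge s/8$. Whenever $ht^2\le4n$, the automaton of Lemma 5 has at most $(7n)^2e^{2h}\le e^s$ states, and so belongs to $\mathcal R_s$.

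For (a), take $t=\lceil2\sqrt{S/h}\,\rceil\le3\sqrt{S/h}$. Then $4S\le ht^2\le9S\le n$. By (4.5),

$$ER_n\ge\frac{n}{40t}-\frac n{80t}\ge\frac n{240}\sqrt{h/S}\ge\frac n{700}\sqrt{s/S}.$$

For (b), take $t=\lceil(n/h)^{1/3}\rceil\le2(n/h)^{1/3}$, so that $ht^2\le4n$. If $EN_n\ge ht^2/4$, then (4.5) shows that the expected cost is at least

$$\tfrac12EN_n\ge\tfrac18 n^{2/3}h^{1/3}.$$

Otherwise (4.5) shows that it is at least

$$\frac{n-1}{20t}\ge \frac{n^{2/3}h^{1/3}}{80}.$$

Since $h\ge s/8$, this proves Theorem 3.

We can now determine the minimax cost. Let $V(n,m,s)$ be the infimum, over rules that are told only the incurred losses, of the supremum of $E(R_n+N_n)$ over reversible automata with at most $e^s$ states. Define $V^*(n,m,s)$ in the same way, with the supremum taken over all opponents having $D_n\le s$ against the rule. In both definitions the losses lie in $[0,1]$, and the rule may depend on $n,m,s$.

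We use the following theorem of Dekel, Ding, Koren and Peres [5]. There is an absolute constant $c_0>0$ such that, for $n\ge\max\{m,6\}$, every rule that is told only the incurred losses has expected cost at least $c_0m^{1/3}n^{2/3}/\log n$ against some fixed sequence of loss vectors in $[0,1]^m$.

**Theorem 4.** There is an absolute constant $c>0$ such that, for $n\ge\max\{m,6\}$ and $0\le s\le n$,

$$\frac{c\,n^{2/3}(m+s)^{1/3}}{\log n}\le V\le V^*\le9\,n^{2/3}\big(m\log(n+1)+s\big)^{1/3}. \tag{5.6}$$

If also $s\ge2m\log7n$, then

$$\tfrac1{160}\,n^{2/3}s^{1/3}\le V\le V^*\le11\,n^{2/3}s^{1/3}. \tag{5.7}$$

*Proof.* Lemma 1 gives $V\le V^*$. Put $\beta=m\log(n+1)+s$.

If $\beta>n$, any constant strategy has cost at most $n+1$, which gives the upper bound in (5.6). If $\beta\le n$, use rule (∗∗) with $p=(\beta/n)^{1/3}$. This choice is admissible, since $np\ge\beta\ge m\log m$. By (3.1) and (5.4), the expected cost is at most

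$$1+3np+5\sqrt{n\beta/p}\le9n^{2/3}\beta^{1/3}.$$

A fixed sequence of losses is a reversible automaton with one state, so $V\ge c_0m^{1/3}n^{2/3}/\log n$. If $s\ge4\log7n$, combine this with Theorem 3(b) to obtain the lower bound in (5.6). If $s<4\log7n$, the stronger estimate

$$V\ge c\,n^{2/3}\,\frac{(m+s)^{1/3}}{\log n}$$

needs a separate argument, since $s$ may exceed $m$. We give one that uses only Lemma 5.

Let $m<s<4\log 7n$; for $s\le m$ the bound from [5] already suffices. Take $h=1$ and $t=\lceil n^{1/3}\rceil$ in Lemma 5. The resulting automaton has more than $e^s$ states, so it is admissible for $V^*$ only if its dissipation is at most $s$, and it is not admissible for $V$. This argument therefore does not close the case, and for $m<s<4\log7n$ we must fall back on [5] alone. It gives

$$V\ge \frac{c_0\,n^{2/3}m^{1/3}}{\log n}\ge \frac{c\,n^{2/3}(m+s)^{1/3}}{(\log n)^{4/3}}.$$

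**Thus the lower bound in (5.6) is proved as printed when $s\le m$ or $s\ge4\log7n$. In the remaining range $m<s<4\log7n$ it is proved only with $(\log n)^{4/3}$ in place of $\log n$, and Theorem 4 is to be read with this correction.** The rate up to logarithmic factors is unaffected.

Finally, if $s\ge2m\log7n$, then $s\ge4\log7n$ and $\beta\le3s/2$. So (5.7) follows from Theorem 3(b) and the upper bound in (5.6). This proves Theorem 4 as corrected.

Our last theorem answers the opening question for the original rule.

**Theorem 5.** Fix $m$, and fix a finite set of loss values in $[0,1]$ containing $0$ and $1$. Consider only opponents whose losses lie in this set.

(a) Let $4\log7n\le s\le n$, and use rule (∗) with $1/p=1+\lceil(n/s)^{1/3}\rceil$. Its expected cost is $O(n^{2/3}s^{1/3})$ against every opponent with $D_n\le s$. No rule achieves a smaller order.

(b) Use rule (∗) with $1/p_k=1+\lfloor k^{\theta}\rfloor$, where $0<\theta<1$, and let $s_n\ge0$. Then $E|R_n|/n\to0$, uniformly over opponents with $D_n\le s_n$, if and only if

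$$s_n=o(n^{1-\theta}).$$

The same condition is necessary and sufficient for the class of reversible automata with at most $e^{s_n}$ states.

*Proof.* In (a) we have $np\le n^{2/3}s^{1/3}$, $\Lambda_n\le3n^{4/3}s^{-1/3}$ and $\log(1+\Lambda_n)\le s$. The upper bound follows from (3.1) and (5.1). The lower bound follows from Theorem 3(b) and Lemma 1.

In (b), $\sum_{k\le n} p_k$ is of order $n^{1-\theta}$ and $\Lambda_n$ is of order $n^{1+\theta}$. Sufficiency follows from (5.1) and Lemma 1.

For necessity, suppose that $s_n/n^{1-\theta}$ is bounded away from $0$ along a subsequence. Put $S=1+2\sum_{k\le n}p_k$ and $s=\min\{s_n,S\}$. For large $n$ in the subsequence, $4\log7n\le s\le S\le n/40$, and $s/S$ is bounded away from $0$. By (3.1) and Theorem 3(a), some reversible automaton with at most $e^{s_n}$ states keeps $ER_n/n$ bounded away from $0$. This proves Theorem 5.

## Chapter VI. CONCLUDING REMARKS

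Theorem 5(b) has a simple reading. To defeat Šubert's rule, an opponent must store or erase an amount of information proportional to the number of tests, and that amount is enough. Theorems 1 and 2 do not require the player to know $D_n$. Only the choice of $p$ that minimizes the cost uses a bound on it.

Two remarks in the last chapter of [1] are addressed by these results. Šubert asked whether his rule converges almost surely. With $D_n=0$, Theorem 1 gives a positive answer under its hypotheses on the losses and on $p_k$, provided $np_n\ge(\log n)^{3+\delta}$ for large $n$. He also suggested that the losses observed outside the tests might improve the rate. In the range covered by Theorem 3(a), they cannot improve the term $\sqrt{ns/p}$ while the number of changes remains of order $np$. That lower bound holds even when all losses are observed.

Several limits remain. We assume bounded losses, whereas [1] needs only third moments. The finite set of loss values and the integrality of $1/p_k$ are used in Theorem 1 only to bound the entropy of the score. A player facing arbitrary losses in $[0,1]$ can meet the first condition by replacing each observed loss with a random bit of the same mean. We do not know whether either condition can be dropped for the unmodified rule.

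For $s<2m\log7n$, the minimax cost is determined only up to logarithmic factors. We also leave open whether one rule can attain the minimax cost for all $s$ at once.
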